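# On the Length of the Completion Procedure for Hilbert Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how long the completion procedure in Hemmecke's project-and-lift algorithm for Hilbert bases can run if S-vectors and reducers may be selected arbitrarily. In every dimension $n\ge 3$, for input vectors of $1$-norm at most $M$, the worst case is $A_n(M^{\Theta(1)})$ insertions, where $A_n$ is the $n$th function of the Ackermann hierarchy. In particular, a single congruence in three unknowns admits runs of tower length, although the set to be computed has size polynomial in $M$. We also show that a deterministic depth-first implementation has no primitive recursive bound in terms of the dimension, even for lattice bases with entries in $\{-2,\ldots,5\}$. Finally, we treat single equations and Graver bases, and we show that breadth-first selection, like Hemmecke's selection by norm, avoids such runs.

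## 1 Introduction

The minimal generators of the monoid $\Lambda\cap\mathbb{R}^n_+$, for a lattice $\Lambda\subseteq\mathbb{Z}^n$, are needed in integer programming, commutative algebra and combinatorics. A standard way to compute them is completion [10, 5, 1]. One adds two known vectors, reduces this *S-vector* by known vectors, and inserts the remainder if it is not zero.

Hemmecke's project-and-lift algorithm [5] performs one completion for each coordinate. In its basic form, the choice of the next S-vector and of the reducers is left free, and termination is deduced from the Gordan-Dickson Lemma without any bound [5, Lemma 2.5]. Hemmecke then proposes to select S-vectors by increasing norm and reports a large gain. To measure how large this gain can be, we need the following functions.

**Definition 1.1** *For positive integers $x$ let $A_1(x):=2x$ and $A_{k+1}(x):=A_k^{(x)}(1)$, where the superscript denotes iteration.*

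Thus $A_2(x)=2^x$, and $A_3(x)$ is a tower of $x$ twos. Each $A_k$ is increasing and satisfies $A_k(x)\ge 2x$. No primitive recursive function of $k$ bounds $A_k(k)$. The same is true of $A_k(3)$, since $A_{k+1}(x)\ge A_k(x+1)$ for $x\ge3$.

**Problem 1.2** *Let $\ell_n(M)$ be the largest number of insertions in a run of the completion procedure (Algorithm 2.2 below), taken over all lattices in $\mathbb{Z}^n$ whose input vectors have $1$-norm at most $M$, and over all choices of S-vectors and reducers. How fast does $\ell_n(M)$ grow?*

The lengths of the sequences permitted by the Gordan-Dickson Lemma have been studied by McAloon [8] and by Figueira, Figueira, Schmitz and Schnoebelen [3]. For chains of polynomial ideals see Moreno Socías [9]. Applied with $n$ coordinates and exponentially growing norms, [3, Proposition 5.2] bounds $\ell_n$ by a function in level $n+1$ of the fast-growing hierarchy, one level above $A_n$.

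The lower bounds in these papers do not apply to Problem 1.2. A completion cannot write down arbitrary vectors. It has to build each one from vectors that it already holds, and all of these remain available as reducers. We know of no earlier lower bound on $\ell_n(M)$ beyond the size of the output. Our main result solves the problem up to a polynomial change of the argument.

**Theorem 1.3** *For all $n\ge3$ and $M\ge 36^4$,*
$$A_n\big(\lfloor M^{1/4}/12\rfloor-2\big)\ \le\ \ell_n(M)\ \le\ A_n(12M+6).$$
*The lower bound holds already for a lattice defined by one congruence of modulus at most $M$.*

Note that $\ell_3$ has no elementary bound, and that $\ell_n(60^4)$ has no primitive recursive bound in $n$. In contrast, the set to be computed has at most $(2M+1)^{2n}$ elements.

The runs behind Theorem 1.3 use the freedom in both choices. However, no adversary is needed to exceed all primitive recursive bounds. It suffices to keep the S-vectors on a stack and to scan the known vectors from the oldest to the newest.

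**Theorem 1.4** *For every $k\ge1$ there is a triangular basis of a lattice in $\mathbb{Z}^n$, with $n=O(k)$ and entries in $\{-2,\ldots,5\}$, on which the depth-first implementation of project-and-lift (Definition 4.1), with the coordinates in their given order, makes at least $A_k(k)$ insertions.*

In Section 2 we recall the procedure and prove the upper bound. Section 3 contains the lower bound of Theorem 1.3, and Section 4 the proof of Theorem 1.4. In Section 5 we consider single equations and Graver bases, and we compare selection strategies. The lower bounds do not concern selection by norm [5, Section 3] or the dual algorithm of Normaliz [1], which works in generations.

## 2 An Upper Bound for All Runs

Every lifting step is the last one for some projection of the lattice. Hence we only describe the step that appends the $n$th coordinate.

**Definition 2.1** *For $f\in\mathbb{Z}^n$ let $x(f)$ consist of the first $n-1$ coordinates of $f$, and call the last coordinate $w(f)$ its weight. The sign of $f$ is the sign of its weight. For vectors with $x(f),x(g)\ge0$ we write $g\sqsubseteq f$ if*
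$$x(g)\le x(f),\qquad w(g)w(f)\ge0,\qquad |w(g)|\le|w(f)|.$$
*By $H^\pm$ we denote the set of $\sqsubseteq$-minimal elements of $\{f\in\Lambda\setminus\{0\}:x(f)\ge0\}$.*

The input set $F$ contains one lift to $\Lambda$ of each minimal generator of $x(\Lambda)\cap\mathbb{R}^{n-1}_+$. If lifts are not unique, let $W>0$ be minimal with $(0,W)\in\Lambda$. In this case the lifts of least non-negative weight are taken, and $(0,\pm W)$ are included in $F$. The sum of a positive and a negative vector is their *S-vector*.

**Algorithm 2.2** *(Completion Procedure, [5, Algorithms 2.3 and 2.4])*

Input: the set $F$. Output: a set $G\supseteq H^\pm$.

Put $G:=F$ and let $C$ be the set of S-vectors of $F$. Repeat the following until $C$ is empty.

1. Select some $f\in C$ and remove it from $C$.
2. As long as some $g\in G$ satisfies $g\sqsubseteq f$, choose such a $g$ and replace $f$ by $f-\alpha g$, where $\alpha$ is the largest integer with $\alpha g\sqsubseteq f$.
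3. If $f\ne0$, add the S-vectors of $f$ with the members of $G$ to $C$, and insert $f$ into $G$.

A sequence in $\mathbb{Z}^d_+$ is called *bad* if no term is componentwise less than or equal to a later term. The next proof uses the decomposition of bad sequences from [3]. We save a level because the norm is controlled by the earlier norms and not by the number of earlier terms.

**Lemma 2.3** *Let $1\le p\le S_0$. Let $x^1,x^2,\ldots\in\mathbb{Z}^d_+$ be coloured with $p$ colours such that each colour class is bad, and suppose that*
$$\|x^t\|_1\le2\max\{S_0,\|x^1\|_1,\ldots,\|x^{t-1}\|_1\}\quad\text{for all }t.$$
*Then there are at most $A_{d+1}(6S_0)$ terms. If $d\ge2$, there are at most $A_d^{(p+1)}(6S_0)$ terms.*

**Proof.** A *cell* is given by a colour and by prescribed values for some coordinates. Its dimension is the number of free coordinates. We maintain a list of cells that covers all future terms, beginning with the $p$ cells of dimension $d$.

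When a term $x$ arrives, we choose a listed cell containing it and say that this cell is *hit*. We replace it by the cells obtained by fixing one free coordinate $i$ at a value in $\{0,\ldots,x_i-1\}$. This creates at most $\|x\|_1$ cells, and by badness the list still covers all future terms.

Let $S$ be the maximum of $S_0$, the norms seen so far, and the number of cells created so far. Each term removes a cell, so $S$ bounds the number of terms. A hit of positive dimension at most triples $S$. A hit of dimension $0$ leaves $S$ unchanged, because the only point of such a cell lies below an earlier term.

Consider a stretch of the sequence in which all hits have dimension at most $k$, where $k\ge1$. We claim that the values $S$ and $S'$ at its beginning and end satisfy
$$18S'\le A_{k+1}(6S).\tag{1}$$
No cell of dimension $k$ is created in the stretch, so it contains at most $S$ hits of dimension $k$. For $k=1$ this gives $18S'\le18S\cdot3^S\le64^S$.

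For $k\ge2$, these hits cut the stretch into at most $S+1$ parts, to which (1) applies with $k-1$. One part together with the following hit raises $6S$ to at most $A_k(6S)$. Since $6S\le2^{5S-1}\le A_k^{(5S-1)}(1)$, we obtain
$$18S'\le A_k^{(S+1)}(6S)\le A_k^{(6S)}(1)=A_{k+1}(6S).$$
This proves (1), and $k=d$ gives the first bound. The second follows in the same way, as there are at most $p$ hits of dimension $d$. □

**Corollary 2.4** *For $n\ge2$ we have $\ell_n(M)\le A_n(12M+6)$.*

**Proof.** Forming S-vectors and reducing them keeps all weights in $[-M,M]$. Colour $x(f)$ by $w(f)$ for each inserted vector $f$. Each colour class is bad, and each insertion at most doubles the largest value of $\|x(g)\|_1$ on $G$. Now apply Lemma 2.3 with $d=n-1$ and $p=S_0=2M+1$. □

## 3 Long Runs for a Single Congruence

We first construct a long bad sequence that uses only two kinds of moves. Then we let Algorithm 2.2 produce a stock of auxiliary vectors, whose differences allow it to follow this sequence.

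### 3.1 A Bad Sequence

Let $\varepsilon_i$ be the unit vectors of $\mathbb{Z}^k$, and put $\varepsilon_0:=0$. A *shift* leads from $c$ to some $c+\varepsilon_i-\varepsilon_j$. A *doubling* starts at $c=(y,h,*)$ with $y,h\ge2$ and appends the terms
$$(y-1,h,*),\ \ldots,\ c^\circ=(1,h,*),\quad c'=(y,h-1,*),\quad c''=(2y,h-2,*),\tag{2}$$
where the coordinates $*$ remain fixed. Note that the steps up to $c^\circ$ are shifts.

**Lemma 3.1** *For $k\ge2$ and $m\ge1$ there is a bad sequence in $\mathbb{Z}^k_+$ from $2\varepsilon_1+2m\varepsilon_k$ to $2A_k(m)\varepsilon_1$ that consists of shifts and doublings and ends with a doubling. Its first coordinate is always positive and its last coordinate never increases. It has at least $A_k(m)$ terms.*

**Proof.** For $k=2$ perform $m$ doublings. The sequence is bad because it decreases lexicographically when the second coordinate is compared first.

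To pass from $k$ to $k+1$, suppose that we have reached $2y\varepsilon_1+2i\varepsilon_{k+1}$ with $i\ge1$. Shift once by $\varepsilon_1-\varepsilon_{k+1}$, then $2y$ times by $\varepsilon_k-\varepsilon_1$, and once more by $\varepsilon_1-\varepsilon_{k+1}$. We arrive at $2\varepsilon_1+2y\varepsilon_k+(2i-2)\varepsilon_{k+1}$. From there the sequence for $k$ and $y$ leads to $2A_k(y)\varepsilon_1+(2i-2)\varepsilon_{k+1}$. Starting with $y=1$ and $i=m$, we reach $2A_{k+1}(m)\varepsilon_1$ after $m$ rounds.

As the last coordinate never increases, badness need only be checked among terms that agree in it. The value $2m$ occurs once. For each odd value the first coordinate strictly decreases. For each remaining value we have a copy of a bad sequence in $\mathbb{Z}^k_+$.

Finally, the last doubling alone appends $A_k(m)+1$ terms. □

Fix $n\ge3$ and $m\ge1$. Let $\Sigma$ be the sequence of Lemma 3.1 for $k=n$, preceded by $c^0:=\varepsilon_1+(2m+1)\varepsilon_n$. It is still bad, and its first step is a shift. We call $c_n$ the *stage* of a term $c$. Since $n\ge3$, doublings preserve the stage.

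### 3.2 The Lattice and the Tools

Put
$$L:=(2m+4)^2,\qquad a:=22L,\qquad W:=2a(a+1),$$
let $a_1:=a+1$ and $a_2:=\cdots:=a_{n-1}:=a$, and define
$$\Lambda:=\Big\{(x,w)\in\mathbb{Z}^{n-1}\times\mathbb{Z}:\ \sum a_ix_i\equiv w\pmod W\Big\}.$$
The input set $F$ consists of the vectors $u_i:=(e_i,a_i)$ and $(0,\pm W)$. We call the integer $(\sum a_ix_i-w)/W$ the *level* of $(x,w)\in\Lambda$. The lattice vectors
$$z_1:=(2ae_1,0),\qquad z_i:=(2(a+1)e_i,0)\quad(2\le i<n),\qquad b:=\tfrac12(z_1+z_2)$$
have level $1$ and weight $0$. For $i\ge2$ the vector $\eta_i:=u_1-u_i=(e_1-e_i,1)$ has level $0$ and weight $1$. Write $\eta:=\eta_2$. A *tool* is a vector
$$b+d+w\eta\quad\text{with}\quad d\in\{0,b,z_1,\ldots,z_{n-1}\},\quad w\in\mathbb{Z}\cap\big([-5L,-L]\cup[2L,5L]\big).$$

At any moment of a run, call $f\in\Lambda$ *admissible* if $x(f)\ge0$, $w(f)\ne0$, and no $g\in G$ satisfies $g\sqsubseteq f$.

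**Lemma 3.2** *An admissible vector $f$ can be made the next insertion in each of the following cases.*

1. *$f$ is the S-vector of two members of $G$.*
2. *$f+q\in C$ for some $q\in G$ of the same sign as $f$.*

**Proof.** In the first case $f$ is still in $C$. Indeed, had it been selected, $G$ would contain $f$ or a reducer of $f$. We select $f$.

In the second case we select $f+q$ and reduce by $q$. As $q\not\sqsubseteq f$, the multiplier is $\alpha=1$, and the reduction ends at $f$. □

**Lemma 3.3** *A run can begin in such a way that only S-vectors of level at most $2$ are selected and afterwards*

1. *$G$ contains all tools,*
2. *no member of $G$ has weight in the open interval $(-L,2L)$, and*
3. *$b+z_1+w\eta$ is an S-vector of two members of $G$ whenever $|w|\le5L$.*

**Proof.** We proceed in three phases and use only case 1 of Lemma 3.2.

First insert all vectors of level $1$ with $x\ge0$, $x\ne0$ and weight at most $-6L$, by increasing $\|x\|_1$. Each is the sum of some $u_i$ and either an earlier one or $(0,-W)$. Each is admissible: all negative members of $G$ have level $1$, and at this level decreasing $x$ makes the weight more negative.

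Within each of the next two phases we insert by non-increasing $1$-norm. Then no vector is reducible by an earlier one of the same phase. Note that a vector of level $1$ with $x\ge0$, $x\neq0$ and weight at most $16L=a-6L$ is the sum of some $u_i$ and a negative member of $G$.

In the second phase insert all vectors of level $1$ with $x\ge0$ and weight in $[6L,16L]$. They are admissible since the earlier positive vectors have weight at least $a$.

In the third phase insert the tools. They satisfy $x\ge0$ since $5L\le a$, and they are admissible since all vectors from before this phase have $|w|\ge6L$. For $d=0$ they are S-vectors by the observation above. For the other values of $d$, and for any $|w|\le5L$, write
$$\begin{aligned}b+d+w\eta&=(d-11L\eta)+\big(b+(w+11L)\eta\big)&&\text{if }d\in\{b,z_1\},\\ b+z_i+w\eta&=(b+w\eta-11L\eta_i)+(z_i+11L\eta_i)&&\text{if }i\ge2.\end{aligned}$$
All four summands have level $1$, and they have $x\ge0$ because $16L\le a$. In each line the first summand has weight at most $-6L$, and the second has weight in $[6L,16L]$. Hence they were inserted in the first two phases. This also proves the third assertion. □

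### 3.3 The Run

For a term $c$ of $\Sigma$ with stage $s$, put $z(c):=\sum_{i<n}c_iz_i$ and
$$\begin{aligned}N(c)&:=b+z(c)-(s+1)\eta,& D(c)&:=N(c)+P(c),\\ P(c)&:=b+z(c)+\big(L+(s+2)^2\big)\eta,\qquad& Q(c)&:=2b+z(c)-z_1-(s+2)\eta.\end{aligned}$$
Thus the stage is stored in the weight. Since $0\le s\le2m+1$, we have $(s+2)^2+(s+2)<L$. Therefore $N(c)$ and $Q(c)$ have weights in $(-L,0)$, while $P(c)$ and $D(c)$ have weights in $(L,2L)$. All four vectors satisfy $x\ge0$.

We form a list by going through $\Sigma$ and writing down $N(c),P(c)$ for each term $c$. In every doubling (2) we also write $Q(c^\circ)$ directly after $P(c^\circ)$, and $D(c')$ directly after $P(c')$.

**Lemma 3.4** *If $g$ precedes $f$ in this list, then $g\not\sqsubseteq f$.*

**Proof.** Suppose that $g\sqsubseteq f$. The two vectors have the same sign, and the stage of $g$ is at least that of $f$.

Assume first that both are of the same type $N$, $P$, $D$ or $Q$. Within a type the absolute weight increases strictly with the stage, so the stages agree. Then $x(g)\le x(f)$ says that the term belonging to $g$ lies below the term belonging to $f$. This contradicts the badness of $\Sigma$.

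Next let $g$ and $f$ be positive and of different types. The weight of $P$ at stage $s$ lies strictly between the weights of $D$ at stages $s$ and $s+1$. Hence $g=D(c)$, and $f$ is of type $P$ with the same stage. Since $x(P(c))\le x(D(c))$, we get $P(c)\sqsubseteq f$, which we have just excluded.

Finally let them be negative and of different types. If $g$ is of type $Q$, then $|w(g)|>|w(f)|$. If $f$ is of type $Q$, its first coordinate is less than $2a$, because $c^\circ_1=1$. But every vector of type $N$ has first coordinate greater than $3a-L>2a$. □

**Lemma 3.5** *The run of Lemma 3.3 can be continued so that it inserts the whole list.*

**Proof.** By Lemma 3.4 and part 2 of Lemma 3.3, each vector $f$ of the list is admissible when its turn comes. The vectors $N(c^0)$ and $D(c')$ fall under case 1 of Lemma 3.2. For every other $f$ we give $g,p,q\in G$ with
$$g+p=f+q,\tag{3}$$
where $p$ and $q$ have the sign of $f$, and $g$ has the opposite sign.

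(a) If $f=P(c)$, take $g=N(c)$. If $f=Q(c^\circ)$, take $g=P(c^\circ)$. If $f=N(c)$ and $c$ arises from its predecessor $\tilde c$ by a shift, take $g=P(\tilde c)$. In all three cases
$$f-g=d-d'+\delta\eta,\qquad d,d'\in\{0,b,z_1,\ldots,z_{n-1}\},$$
where $\delta$ has the sign of $f$ and $|\delta|<2L$. Let $w=\pm2L$ have the sign of $f$. Then the tools $p=b+d+(w+\delta)\eta$ and $q=b+d'+w\eta$ satisfy (3).

(b) If $f=N(c')$ in a doubling that starts at $c$, take $g=P(c)$. Proceed as in (a), with $d=0$ and $d'=z_2$, but choose $w=-3L$.

(c) If $f=N(c'')$ in a doubling of stage $s$, take
$$g=D(c'),\qquad p=b-\big(L+(s+2)^2+s+2\big)\eta,\qquad q=Q(c^\circ).$$
Here $p$ is a tool, and (3) follows from $2c'=c''+c^\circ-\varepsilon_1$.

It remains to check that $g+p$ has not already been removed from $C$. In (a) and (c), $g$ is the most recent insertion, so $g+p$ has just been added.

In (b) the S-vector is $N(c')+b+z_2-3L\eta$. These vectors are distinct for distinct doublings. Their level exceeds $2$, so they were not selected in Lemma 3.3. Their weight is less than $-3L$, whereas every other S-vector selected in the present proof has weight greater than $-3L$. Thus case 2 of Lemma 3.2 applies. □

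**Proof of Theorem 1.3.** The upper bound is Corollary 2.4. For the lower bound put $m:=\lfloor M^{1/4}/12\rfloor-2\ge1$. All members of $F$ have $1$-norm at most
$$W\le2\cdot88\cdot89\,(m+2)^4\le\big(12(m+2)\big)^4\le M.$$
By Lemmas 3.1 and 3.5, some run makes at least $A_n(m)$ insertions. □

## 4 Long Runs of a Depth-First Implementation

We now remove all choices from the algorithm. Recall that project-and-lift receives an upper triangular basis with positive diagonal. It starts from the first entry of the first basis vector and appends one coordinate at a time.

**Definition 4.1** *In the depth-first implementation, $G$ and $C$ are lists. Insertions are appended to $G$, and a reduction always uses the first applicable member of $G$. The selected S-vector is always the first member of $C$.*

*Initially, $C$ is ordered lexicographically by the positions of the two summands. The S-vectors of a new insertion are put at the front of $C$, ordered by the position of the other summand. Vectors that are kept for the next lifting step retain their order, and $(0,\pm W)$, if present, are listed after them.*

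The idea is to let the algorithm add the same two input vectors over and over, while the reductions execute a program. The difficulty is that the order of the reducers results from all previous lifting steps, which we do not control. We therefore need a program that works for every order.

Let $\Delta_0,\ldots,\Delta_r\in\mathbb{Z}^d$ be given, together with a linear order on their indices. We call these vectors *transitions* and the $d$ coordinates *places*. Their *trajectory* starts at $v_1=\mathbf 1=(1,\ldots,1)$ and continues with $v_{t+1}=v_t+\Delta_i$, where $i$ is the first index with $v_t+\Delta_i\ge0$. It ends when there is no such index.

Nested loops were used to obtain Ackermannian growth in Petri nets by Mayr and Meyer [7], and it is classical that prescribed priorities allow zero tests [4]. The zero test below works with unknown priorities.

**Lemma 4.2** *For every $k\ge1$ there are $\Delta_0,\ldots,\Delta_r\in\{-2,-1,0,1\}^d$ with $r,d=O(k)$ such that, for every linear order,*

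1. *the trajectory is bad and has at least $A_k(k)$ terms,*
2. *$\Delta_0$ is used in the first step and never again, and*
3. *no transition is used twice within three consecutive steps.*

**Proof.** *The program.* We use counters $c_0,\ldots,c_k$, initially zero. The instruction $\mathrm{inc}(c)$ adds $1$ to $c$. The instruction $\mathrm{loop}(c)\{B\}$ tests $c$ and exits if $c=0$. Otherwise it subtracts $1$ from $c$, executes $B$, and returns to the test. Define
$$\begin{aligned}R_1&:=\ \mathrm{loop}(c_1)\{\mathrm{inc}(c_0);\mathrm{inc}(c_0)\};\ \mathrm{loop}(c_0)\{\mathrm{inc}(c_1)\},\\ R_{i+1}&:=\ \mathrm{loop}(c_1)\{\mathrm{inc}(c_{i+1})\};\ \mathrm{inc}(c_1);\ \mathrm{loop}(c_{i+1})\{R_i\}.\end{aligned}$$
By induction, $R_i$ touches only $c_0,\ldots,c_i$. If $c_1=x\ge1$ and the others among these are zero, it ends with $c_1=A_i(x)$ and the others zero. Our program consists of $k$ instructions $\mathrm{inc}(c_1)$ followed by $R_k$. It has $O(k)$ instructions and the following property.

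$(*)$ If an increment or a test is reached twice, some counter is smaller the second time.

To see this, consider the loops containing the instruction, where a test belongs to its own loop. Take the innermost one that is not left between the two moments. It exists, because instructions outside all loops are executed once and outermost loops are never re-entered. This loop has begun a new iteration in between. Hence its counter has decreased, since no loop body touches the counter of its loop.

*The transitions.* Each counter $c$ gets two places $c',c''$, which both hold its value whenever an increment or test begins. Each instruction $I$, and the end of the program, gets a control place $[I]$. Each loop $I$ gets two further control places $[I,1]$, $[I,2]$ and its own signal places ask, left and right. We write $X\to Y$ for the vector $Y-X$.

An increment $I$ of $c$ with successor $J$ becomes $[I]\to[J]+c'+c''$. The test of a loop $I$ on $c$, whose body begins with $B$ and whose successor is $J$, becomes
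$$\begin{aligned}[I]&\to[I,1]+\mathrm{ask}+c'',\\ \mathrm{ask}+c'&\to\mathrm{left},&\mathrm{ask}+c''&\to\mathrm{right},\\ [I,1]+\mathrm{left}+2c''&\to[B],&[I,1]+\mathrm{right}&\to[I,2]+\mathrm{ask}+c',\\ [I,2]+\mathrm{right}+2c'&\to[B],&[I,2]+\mathrm{left}&\to[J].\end{aligned}$$
Only the two transitions that consume ask ever compete. If $c=0$, the answers are forced to be right and then left, and we reach $[J]$ with $c'=c''=0$. If $c>0$, both answers are possible whenever the question is asked, so the same answer wins each time. We get either left, or right twice. In both cases we reach $[B]$ with $c'=c''=c-1$. Thus the simulation is correct for every order.

*The clock.* Add three clock places. All transitions defined so far act on them by $(-2,1,1)$. Two further transitions act on the clock alone, by $(1,-2,1)$ and $(1,1,-2)$. Let $v^*$ have clock $(2,1,0)$, one unit on the first control place, and zeros elsewhere. Put $\Delta_0:=v^*-\mathbf 1$.

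At $\mathbf 1$ only $\Delta_0$ is applicable. It never applies again, since from then on only one control place is occupied. The clock now cycles through $(2,1,0)$, $(0,2,1)$, $(1,0,2)$, and every third step advances the simulation. This proves parts 2 and 3. The place $c_1'$ reaches $A_k(k)$ and grows by at most $1$ per step, which gives the length.

*Badness.* Suppose that $v_t\le v_{t'}$ with $t<t'$. Then $t>1$, because $v_{t'}$ has an empty clock place. The two clocks agree, so the simulation has advanced in between. The control places agree as well. So do the signals, since exactly one signal is present at $[I,1]$ and $[I,2]$, and none otherwise.

These data determine the instruction, and they determine the offsets of all places $c',c''$ from the counter values at its start. They do not repeat within one execution of an increment or test. Hence $v_t$ and $v_{t'}$ belong to two executions of the same increment or test, and no counter is smaller at the second. This contradicts $(*)$. □

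**Proof of Theorem 1.4.** Take the transitions of Lemma 4.2. Put $\kappa_0:=2$ and $\kappa_i:=3$ for $i\ge1$. We use the coordinates $(t;\,y_0,\ldots,y_r;\,u;\,\sigma;\,v;\,w)$ with $v\in\mathbb{Z}^d$, and the triangular basis
$$\begin{array}{rcllllllll}T&=&(&1;&\mathbf 1;&0;&1;&\mathbf 1;&5&),\\ g_i&=&(&0;&\kappa_ie_i;&0;&1;&\mathbf 1-\Delta_i;&3&),\qquad i=0,\ldots,r,\\ U&=&(&0;&0;&1;&0;&0;&-2&).\end{array}$$

Every lattice vector has $y_i\equiv t\pmod{\kappa_i}$. It follows that each projection of $T$ onto an initial set of coordinates is a minimal generator, and that it is the prescribed lift of the preceding projection. Therefore $T$ heads the list $F$ in the last lifting step.

We next examine the rest of $F$. A lattice vector $f=tT+\sum\gamma_ig_i+uU$ with $x(f)\ge0$ satisfies
$$t,u\ge0,\qquad t+\kappa_i\gamma_i\ge0,\qquad\sigma=t+\sum\gamma_i\ge0,\qquad w(f)=2t+3\sigma-2u.$$
If $t\le1$, all $\gamma_i$ are non-negative. Hence the members of $F$ with $t\le1$ are exactly the basis vectors.

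Any other member of $F$ has $u=0$, since otherwise $U$ could be subtracted from it. If it has $t=2$, then $\gamma_0\ge-1$ and $\gamma_i\ge0$ for $i\ge1$, so that $\sigma\ge1$ and its weight is at least $7$. If $t\ge3$, its weight is at least $6$. Thus $U$ is the only negative member of $F$, and the $g_i$ are the only members with weight in $[0,4]$.

Order the transitions as the $g_i$ are ordered in $F$. Let $v_1,v_2,\ldots$ be their trajectory, and let $n_i(t)$ count the uses of $\Delta_i$ on the way to $v_t$. The vector
$$f_t:=tT-\sum_in_i(t)g_i+(t+1)U$$
has $\sigma=1$, $v=v_t$ and weight $1$. Parts 2 and 3 of Lemma 4.2 give $\kappa_in_i(t)\le t$, so $x(f_t)\ge0$. We claim that the insertions begin with
$$T+U,\quad f_1,\quad f_1+U,\quad f_2,\quad f_2+U,\quad\ldots$$
and continue in this way to the end of the trajectory.

The first S-vector is $T+U$, of weight $3$. No $g_i$ reduces it, because $\kappa_i>1$. From now on, the selected S-vector is the newest insertion plus $U$ if that insertion is positive, and plus $T$ if it is negative. So the next one is $T+2U=f_1$, which is irreducible as its weight is $1$.

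Suppose that $f_t$ has just been inserted. The S-vector $f_t+U$ has weight $-1$. Its only possible reducers are the vectors $f_j+U$ with $j<t$, and these are excluded since $v_j\not\le v_t$. So it is inserted.

Next, $f_t+U+T$ is selected, which has weight $4$. The only possible reducers in $F$ are the $g_i$ with $v_t+\Delta_i\ge0$. The first of these does reduce it, because the difference is $f_{t+1}$ and $x(f_{t+1})\ge0$. This reducer precedes all inserted vectors, and the weights force $\alpha=1$. The remainder $f_{t+1}$ could only be reduced by some $f_j$ with $j\le t$, which badness excludes again.

This proves the claim, and part 1 of Lemma 4.2 gives the theorem. □

Note that $t+u$ increases strictly along these insertions, and that $x(f)$ is minimal for $f\in F$. Hence none of these insertions reduces an earlier member of $G$. Discarding members of $G$ that become reducible would therefore not shorten this part of the run.

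## 5 Applications

### 5.1 A Single Equation

**Problem.** Do the long runs of Theorem 1.3 also occur for lattices of the form $\ker_{\mathbb{Z}}(A)$?

**Solution.** They occur for one equation in $n+1$ unknowns. In Section 3, write the level as an additional coordinate $x_0$ in front of the weight. The lattice becomes the integral kernel of
$$(a+1)x_1+ax_2+\cdots+ax_{n-1}-Wx_0-w=0.$$
Its input set consists of the images of the $u_i$ and of $(0,-W)$. Our run never uses $(0,W)$, and all vectors that it does use have non-negative level. Thus its reductions remain valid. An additional coordinate cannot make an irreducible vector reducible, so we again obtain $A_n(m)$ insertions. In particular, one equation in four unknowns admits runs of tower length.

### 5.2 Graver Bases

**Problem.** Pottier's completion for Graver bases [10], [2, Chapter 3] starts from a generating set of $\Lambda\subseteq\mathbb{Z}^n$ and its negatives. It forms sums of pairs, and it reduces $f$ by $g$ if $g_if_i\ge0$ and $|g_i|\le|f_i|$ for all $i$. How long can it run under arbitrary choices, if the generators have $1$-norm at most $M$?

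**Solution.** For $n\ge3$ and $M\ge36^4$, the largest number of insertions lies between
$$A_n\big(\lfloor M^{1/4}/12\rfloor-2\big)\qquad\text{and}\qquad A_n^{(2^n+1)}\big(6\max\{M,2^n\}\big).$$
For the lower bound, note that the steps of Section 3 are legal in this procedure. The additional vectors $-u_i$, and the negatives of inserted vectors if these are stored, have a negative $x$-coordinate. They cannot reduce any vector of our run.

For the upper bound, colour each insertion by a closed orthant containing it. Then apply the second bound of Lemma 2.3 to the vectors of absolute values.

### 5.3 Comparison of Selection Strategies

**Problem.** Suppose that all members of $F$ have $1$-norm at most $M$. How long are the runs of Algorithm 2.2 under selection by norm, and under breadth-first selection, where $C$ is a queue?

**Solution.** We first bound $H^\pm$ by the partial sum argument of Lambert [6]. Let $h\in H^\pm$. Since $h$ belongs to the output, $|w(h)|\le M$. By [5, Lemma 2.2], $h$ is a sum of members of $F$, and we take a shortest such sum.

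Order the summands by always choosing one whose sign is opposite to that of the current partial sum, if there is one. Then all partial sums have weights in $[-M,M]$. The non-empty partial sums have distinct weights. Otherwise some proper subsum of weight $0$ would be $\sqsubseteq h$, hence equal to $0$ or $h$, and the sum would not be shortest.

So there are at most $2M+1$ summands. Consequently $\|x(h)\|_1\le M(2M+1)$ and
$$|H^\pm|\le(2M+1)^{2n}.$$
This also bounds the number of insertions under selection by norm, which inserts only members of $H^\pm$ [5, Section 3].

Now divide a breadth-first run into rounds, each of which processes the S-vectors present at its start. After $t$ rounds all $g\in G$ satisfy $\|x(g)\|_1\le2^tM$.

Consider a representation of $h$ as a sum of members of $G$. If it contains no summands of opposite signs, then $h\in G$ by minimality. Otherwise, one round later, we can replace two such summands by members of $G$ that are all $\sqsubseteq$ their sum. As in the proof of [5, Lemma 2.5], this lowers the sum of the absolute weights, and it does so by at least $2$.

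Initially this sum is at most $M(2M+1)$. Hence $H^\pm\subseteq G$ after $M^2+M$ rounds, and nothing is inserted later. For any choice of reducers, the number of insertions is therefore at most
$$(2M+1)\big(2^{M^2+M}M+1\big)^{n-1}=2^{O(nM^2)}.$$

Two questions remain open. Which exponent between $1/4$ and $1$ is the correct one in Theorem 1.3? And is the number of breadth-first insertions bounded by a polynomial in $n$ and $|H^\pm|$?
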